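# Rectifiability and the Path-Space Limits of Diffusion Samplers with Gaussian Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Poor and Zhang proposed the Gaussian source as the benchmark for the path-space error of a discretized diffusion model. We determine which sources can approach this benchmark as the terminal noise tends to zero. The sampler may take Gaussian steps with arbitrary history-dependent means and covariances, along any deterministic schedule whose log-SNR increments are bounded away from zero. For every probability measure on $\mathbb R^d$, the infimum of the total variation distance between the sampler's infinite path and the true reverse path equals the mass of the unrectifiable part of the measure. On that part, the two path laws are always singular. Thus a measure-theoretic form of the manifold hypothesis is necessary and sufficient for such samplers to track the reverse process. We also count the steps needed, over all deterministic schedules, to reach noise level $\sigma$ with a small fixed path Kullback-Leibler divergence. For a fixed source, the count is $\log_2\log(1/\sigma)+O(1)$ for a smooth positive density on a closed smooth submanifold of positive dimension. It is $\Theta(\log^{3/2}(1/\sigma))$ for an Ahlfors regular measure of non-integer dimension, and no source has a larger order.

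## I. Introduction

A stochastic diffusion model [1], [2] approximates the reversal of a noising process by a chain of Gaussian steps. The Kullback-Leibler (KL) divergence between the true chain and the approximate one is the excess in the variational training loss. Its minimum over all means and covariances is an error that no network can remove.

Sun, Poor and Zhang [3] showed that, under regularity conditions and for fine discretizations, a Gaussian source minimizes the path KL divergence of the frozen-score sampler among sources of the same covariance. They then designed schedules from the Gaussian case, and named high-resolution generation as a further goal. This raises two questions. Which sources can come close to the Gaussian benchmark when arbitrarily fine scales must be resolved? And what schedules do the other sources need?

Existing theory mostly gives sufficient conditions. Error bounds adapt to intrinsic dimension [4], [5], and schedules can be certified from the denoising error curve [6]. A data manifold can be recovered as a support even with large steps [7]. Matching conditional moments improves the order of the path error [8]. Closest to our setting, Akhtar et al. [9] obtain path KL divergence $O(N^{-2})$ from $N$ full-covariance steps, for bounded sources and a fixed terminal noise. Samplers with rejection steps achieve high accuracy on general data [10], but their transitions are not Gaussian. None of these results identifies the sources that Gaussian steps can track.

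Our first result does so, with no assumption on the source (Theorem 1). For deterministic schedules with log-SNR increments bounded below, the infimum of the path total variation error is exactly the mass of the unrectifiable part of the source. The main work is the converse. We prove that a Gaussian sampler which tracks the reverse process must act as a Kalman filter, up to square-summable errors. The filter dynamics force its normalized covariances toward orthogonal projections. We then verify the rectifiability criterion of Azzam, Tolsa and Toro [11], including its doubling hypothesis.

Our second result gives matching upper and lower bounds on the number of steps at finite resolution (Theorem 2). On a closed smooth manifold, the noise level can be roughly squared at every step, and cannot fall faster. On a regular fractal of non-integer dimension, the uniform log-SNR rule of [12] has the optimal order.

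The lower bounds concern the law of the path, as does [3, Theorem 1]. They do not concern the output alone, or deterministic samplers. The dimension is fixed, and we do not address how the kernels are learned.

*Notation:* $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le H$ and $H^2\le D_{\rm KL}$. An infimum over $G$ ranges over nondegenerate Gaussian laws. $\mathcal H^k$ is Hausdorff measure, $B(x,s)$ is an open ball, and $\|\cdot\|$ is the operator norm. Positive constants $c,C$ may change from line to line.

## II. Preliminaries

Let $X\sim\mu$, where $\mu$ is any Borel probability measure on $\mathbb R^d$. A *schedule* is a deterministic sequence $1=\sigma_0>\sigma_1>\cdots$. In Section III it is infinite and tends to zero. Put

$$t_j=\sigma_j^2,\qquad h_j=\log\frac{\sigma_j}{\sigma_{j+1}},\qquad \rho_j=e^{-2h_j},\qquad \kappa_j=\frac{\rho_j}{1-\rho_j}.$$

Thus $h_j$ is the increment of the half-logSNR $\lambda=-\log\sigma$, and constant $h_j$ is the *uniform-$\lambda$* rule. The variance-preserving setting differs by a rescaling of each state, which changes none of the distances below.

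The true reverse chain is $Y_j=X+B_{t_j}$, where $(B_t)$ is an independent Brownian motion. Let $\mathbb Q$ be its law and $\mathcal F_j=\sigma(Y_0,\dots,Y_j)$. Note that $X=\lim Y_j$. The law of $X$ given $\mathcal F_j$ is

$$\pi_j(dz)\propto e^{-|z-Y_j|^2/(2t_j)}\mu(dz).$$

Given $\mathcal F_j$, drawing $Y_{j+1}$ is equivalent to drawing

$$W_j\triangleq\frac{Y_{j+1}-\rho_jY_j}{1-\rho_j}=X+\sqrt{\kappa_jt_j}\,Z_j, \tag{1}$$

where $Z_j\sim\mathcal N(0,I)$ is independent of $(X,\mathcal F_j)$. We therefore identify the true transition with $q_j=\pi_j*\mathcal N(0,\kappa_jt_jI)$. A superscript indicates the source when needed.

**Definition 1.** A *Gaussian sampler* is a law $\mathbb P$ for $(Y_j)$ under which $Y_0$ has its true law and each $Y_{j+1}$, given $\mathcal F_j$, is a nondegenerate Gaussian. Its means and covariances are arbitrary measurable functions of the past.

Define

$$\delta_j=\delta_j(Y_j)\triangleq\inf_GH(q_j,G),\qquad \Delta_j\triangleq\mathbb E\inf_GD_{\rm KL}(q_j\|G)\ \ge\ \mathbb E\delta_j^2. \tag{2}$$

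By the chain rule, the least path KL divergence of a Gaussian sampler is $\sum_j\Delta_j$. It is zero for Gaussian sources. Kernels that nearly attain $\delta_j$ can be chosen measurably from a countable dense family.

**Definition 2.** A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many Lipschitz images of $\mathbb R^k$. For $k=0$ this means atomic, and for $k=d$ it means having a density. Consider the Borel sets $E$ for which $\mu|_E$ is $k$-rectifiable for some $k=k(E)\in\{0,\dots,d\}$. The *rectifiable part* $\mathcal R$ is a countable union of such sets with maximal $\mu$-mass.

Every such $E$ lies in $\mathcal R$ up to a null set. The condition $\mu(\mathcal R)=1$ says that $\mu$ is a countable mixture of densities on Lipschitz graphs, possibly of different dimensions.

We use three published results. For a Gaussian sampler, let $H_j$ be the Hellinger distance between its $j$th transition and the true one, and put $S=\sum_jH_j^2$.

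**Fact A** (Kabanov, Liptser and Shiryaev; see [13, Ch. VII, §6]). The restriction of $\mathbb Q$ to $\{S<\infty\}$ is absolutely continuous with respect to $\mathbb P$. Its restriction to $\{S=\infty\}$ is singular with respect to $\mathbb P$.

**Fact B** (Lévy; see [13, Ch. VII, §5]). For uniformly bounded, nonnegative, adapted variables $\xi_j$, the series $\sum\xi_j$ and $\sum\mathbb E[\xi_{j+1}|\mathcal F_j]$ almost surely converge or diverge together.

**Fact C** ([11, Theorem I]). Let $\nu$ be a Radon measure on $\mathbb R^d$ and $1\le k\le d$. Put

$$\alpha(x,s)=\frac1{s\,\nu(B(x,s))}\inf_{a\ge0,\ \Lambda}\ \sup_f\Big|\int f\,d\nu-a\int_\Lambda f\,d\mathcal H^k\Big|,$$

where $\Lambda$ ranges over affine $k$-planes and $f$ over 1-Lipschitz functions supported in $B(x,s)$. Suppose that, for $\nu$-almost every $x$,

$$\int_0^1\alpha(x,s)^2\frac{ds}s<\infty\quad\text{and}\quad\limsup_{s\to0}\frac{\nu(B(x,2s))}{\nu(B(x,s))}<\infty.$$

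Then $\nu$ is $k$-rectifiable.

We also use the elementary inequalities

$$\int|f|\,|p-q|\le H(p,q)\big(2\mathbb E_pf^2+2\mathbb E_qf^2\big)^{1/2},\qquad p\le2q+2(\sqrt p-\sqrt q)^2. \tag{3}$$

The next lemma collects estimates of a standard kind. Part (iii) is a form of the cubic bound of [8], [9] that is uniform in the source and the scale. Write $\mu_t=\mu*\mathcal N(0,tI)$.

**Lemma 1.**

*(i) For every $a>0$, $\mathrm{TV}(\mathbb Q,\mathbb P)\le\sqrt a+\mathbb Q(S>a)$.*

*(ii) If $D_{\rm KL}(\nu\|\mu)<\infty$, then for every schedule*

$$\sum_{j:\,t_j\le\tau}\mathbb E^\nu D_{\rm KL}(q_j^\nu\|q_j^\mu)\le D_{\rm KL}(\nu\|\mu)-D_{\rm KL}(\nu_\tau\|\mu_\tau),$$

*and the right side tends to zero as $\tau\to0$.*

*(iii) If $h_j\le1$, then $\Delta_j\le C_dh_j^3$, where $C_d$ depends only on $d$.*

*Proof.* See Appendix A. □

## III. The Fundamental Limit

**Theorem 1.** *Let $\mu$ be any Borel probability measure on $\mathbb R^d$.*

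*(a) If $\inf_jh_j>0$, then $\mathbb Q$ restricted to $\{X\notin\mathcal R\}$ is singular with respect to every Gaussian sampler.*

*(b) If $\sup_jh_j<\infty$, then $\mathbb Q$ restricted to $\{X\in\mathcal R\}$ is absolutely continuous with respect to some Markov Gaussian sampler.*

*(c) The optimal path error is*

$$\inf_{\text{schedules with }\inf_jh_j>0}\ \ \inf_{\text{Gaussian samplers }\mathbb P}\mathrm{TV}(\mathbb Q,\mathbb P)=1-\mu(\mathcal R). \tag{4}$$

*Uniform-$\lambda$ schedules approach this value as their increment tends to zero.*

The proof also gives a statistical characterization of rectifiability. If $h_j$ is bounded above and away from zero, then almost surely

$$\sum_j\delta_j(Y_j)^2<\infty\quad\Longleftrightarrow\quad X\in\mathcal R. \tag{5}$$

### A. Achievability

A *graph source* is, up to a rigid motion, the law of $(\zeta,\psi(\zeta))$, where $\zeta\sim\mathcal N(0,I_k)$ and $\psi:\mathbb R^k\to\mathbb R^{d-k}$ is Lipschitz. For $k=0$ it is a point mass, and for $k=d$ it is Gaussian. The following is a Gaussian-channel version of Dorronsoro's estimate for affine approximation of Lipschitz functions [14].

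**Lemma 2.** *For each graph source there are finite numbers $T_n\to0$, $n\ge0$, such that every schedule with $h_j\le\bar h$ satisfies*

$$\sum_{j:\,t_j\le2^{-n}}\Delta_j\le e^{2\bar h}T_n.$$

*Proof.* Let $\{a,\dots,b\}$ be the set of $j$ with $2^{-i-1}<t_j\le2^{-i}$, and suppose it is nonempty. Let $Y_a'$ be the first $k$ coordinates of $Y_a$. With $s=t_a/(1+t_a)$ and $\zeta'=Y_a'/\sqrt{1+t_a}$, we have

$$\zeta=\sqrt{1-s}\,\zeta'+\sqrt s\,\zeta'',$$

where $\zeta',\zeta''$ are independent standard Gaussians. Let $\tilde\psi$ be the projection of $\psi(\zeta)$ onto Hermite degree at most one in $\zeta''$.

Given $Y_a'$, the source $(\zeta,\tilde\psi)$ is Gaussian, so its transitions are Gaussian. Compare the conditional laws of $(Y_a,\dots,Y_{b+1})$ under the two sources. Revealing $\zeta$ can only increase their divergence. Once it is revealed, they differ by a constant shift of the last $d-k$ coordinates. The chain rule gives

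$$\sum_{j=a}^b\Delta_j\le\frac{\mathbb E|\psi(\zeta)-\tilde\psi|^2}{2t_{b+1}}\le e^{2\bar h}\,2^i\,\mathbb E|\psi(\zeta)-\tilde\psi|^2.$$

Let $p_\ell$ be the squared $L^2$ norm of the degree-$\ell$ Hermite component of $\psi$. By the Hermite addition formula,

$$\mathbb E|\psi(\zeta)-\tilde\psi|^2=\sum_\ell p_\ell\Pr\{\mathrm{Bin}(\ell,s)\ge2\}\le\sum_\ell p_\ell\min(1,\ell^24^{-i}).$$

Take $T_n=\sum_{i\ge n}\sum_\ell2^ip_\ell\min(1,\ell^24^{-i})$. Then $T_0\le4\sum_\ell\ell p_\ell=4\mathbb E\|\nabla\psi(\zeta)\|_F^2<\infty$, and hence $T_n\to0$. □

*Proof of Theorem 1(b) and the upper bound in (4).* A Lipschitz image of $\mathbb R^k$ is covered, up to an $\mathcal H^k$-null set, by countably many Lipschitz graphs [15]. On each graph, $\mathcal H^k$ is equivalent to the corresponding graph source. So $\mathcal R$ splits, up to a null set, into countably many sets $E$ of positive mass such that $\mu_E\triangleq\mu(\cdot|E)\le K\nu$. Here the constant $K$ and the graph source $\nu$ depend on $E$.

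The triangle inequality gives

$$\delta_j^\mu\le H(q_j^\mu,q_j^{\mu_E})+H(q_j^{\mu_E},q_j^\nu)+\delta_j^\nu.$$

Square this and take expectations under the source $\mu_E$. Lemma 1(ii) controls the first two terms, and the third contributes at most a multiple of $K\Delta_j^\nu$. By Lemma 2,

$$\mathbb E\Big[\sum_{j:\,t_j\le\tau}\delta_j^2\ \Big|\ X\in E\Big]\longrightarrow0\quad\text{as }\tau\to0, \tag{6}$$

uniformly over schedules with $h_j\le\bar h$. In particular, $\sum\delta_j^2<\infty$ almost surely on $\{X\in\mathcal R\}$. Choose Markov kernels with $S\le\sum\delta_j^2+1$. Fact A proves (b).

Now take $h_j=h\le1$ and kernels with $S\le\sum\delta_j^2+h$. Lemma 1(iii) gives $\sum_{t_j>\tau}\Delta_j\le Ch^2(1+\log(1/\tau))$. Together with (6), this shows that $\mathbb E[S|X\in E]\to0$ as $h\to0$, for each $E$. Therefore $\limsup_{h\to0}\mathbb Q(S>a)\le1-\mu(\mathcal R)$ for every $a>0$. Apply Lemma 1(i) and let $a\to0$. □

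### B. Converse

The parameters of successive sampler steps need not be related. The next lemma shows that two successive accurate Gaussian steps must nevertheless come from one Gaussian prior. Its error is linear in the Hellinger distance. This matters because even a logarithmic loss could destroy square summability.

**Lemma 3.** *For each $d$ and $M\ge1$ there are $\delta_*,C>0$ with the following property. Let $U=V+Z$, where $V$ has a density and $Z\sim\mathcal N(0,I)$ is independent of $V$. Let $p_u$ be the law of $V$ given $U=u$, and assume $\mathrm{Cov}(p_u)\succeq I/M$ for all $u$. Let $\Gamma=\mathcal N(a,\Sigma)$ with $0\prec\Sigma\preceq MI$. Suppose that $0<\delta\le\delta_*$ and*

$$H^2(\mathrm{Law}(U),\Gamma)+\mathbb E\inf_GH^2(p_U,G)\le\delta^2.$$

*Then $I-\Sigma^{-1}\succeq I/(2M)$, and the laws $\gamma_u=\mathcal N\big(u-\Sigma^{-1}(u-a),\,I-\Sigma^{-1}\big)$ satisfy*

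$$\mathbb EH^2(p_U,\gamma_U)\le C\delta^2.$$

*Proof.* See Appendix B. □

For the next two lemmas, assume $0<\underline h\le h_j\le\bar h<\infty$. A *flat filter* is a sequence of Borel maps $m_j=m_j(Y_j)\in\mathbb R^d$ and $\Pi_j=\Pi_j(Y_j)$, where each $\Pi_j$ is an orthogonal projection. It models $\pi_j$ by $\mathcal N(m_j,t_j\Pi_j)$, and so models $q_j$ by $g_j=\mathcal N(m_j,t_j(\Pi_j+\kappa_jI))$. Its prediction error and its deviation from the Kalman update are

$$\epsilon_j=H(q_j,g_j),\qquad e_j=\frac{|m_{j+1}-m_j-(1-\rho_j)\Pi_j(W_j-m_j)|}{\sigma_j}+\|\Pi_{j+1}-\Pi_j\|. \tag{7}$$

**Lemma 4.** *There is a flat filter such that $\sum_j(\epsilon_j^2+e_j^2)<\infty$ almost surely on $\{\sum_j\delta_j^2<\infty\}$.*

*Proof.* See Appendix C. □

**Lemma 5.** *Let $0\le k\le d$. A source $\nu$ is $k$-rectifiable if it has a flat filter with*

$$\sum_j\mathbb E^\nu\big[\epsilon_j^2+\min(1,e_j^2)+\mathbf 1\{\operatorname{rank}\Pi_j\ne k\}\big]<\infty. \tag{8}$$

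*Proof.* See Appendix D. □

*Proof of Theorem 1(a) and the lower bound in (4).* First assume $\underline h\le h_j\le\bar h$, and let $\Omega=\{\sum\delta_j^2<\infty\}$. Take the filter of Lemma 4. Projections at distance less than one have equal rank, so on $\Omega$ the rank is eventually constant. Thus, almost surely on $\Omega$, there is a $k$ with $\sum_jf_j^k<\infty$, where

$$f_j^k=\min\big(1,\ \epsilon_j^2+e_j^2+\mathbf 1\{\operatorname{rank}\Pi_j\ne k\}\big).$$

Each $f_j^k$ is a function of $(Y_j,Y_{j+1})$. Given $X=x$, the vectors $(Y_j-x)/\sigma_j$ form a Markov chain of standard Gaussians. By Gebelein's inequality [16], the maximal correlation between its states at times $j\le i$ equals their linear correlation $\sigma_i/\sigma_j$. This decays geometrically in $i-j$, so

$$\mathrm{Var}\Big(\sum_{j\le n}f_j^k\ \Big|\ X=x\Big)\le C\sum_{j\le n}\mathbb E[f_j^k|X=x].$$

By Chebyshev's inequality, if the sum of conditional means diverges, then $\sum_jf_j^k=\infty$ almost surely given $X=x$. Hence, almost surely on $\Omega$, the point $X$ lies in one of the sets

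$$E_{k,K}=\Big\{x:\sum_j\mathbb E[f_j^k|X=x]\le K\Big\},\qquad 0\le k\le d,\quad K\in\mathbb N.$$

Fix such a set of positive mass, and let $\nu=\mu(\cdot|E_{k,K})$. Keep the same filter. Changing the source from $\mu$ to $\nu$ changes $\epsilon_j$ by at most $H(q_j^\nu,q_j^\mu)$. By Lemma 1(ii), these changes have a finite expected sum of squares under $\nu$. So (8) holds, and $\nu$ is $k$-rectifiable by Lemma 5. We conclude that $X\in\mathcal R$ almost surely on $\Omega$. With (6), this proves (5).

Now assume only $h_j\ge\underline h$. If (a) fails, there is an event $A\subset\{X\notin\mathcal R\}$ with $\mathbb Q(A)>0$ and $\mathbb Q|_A\ll\mathbb P$. Subdivide every increment into pieces of length in $[\underline h,2\underline h]$. Under both laws, insert the intermediate states by Brownian bridges.

This turns $\mathbb Q$ into the true chain on the refined schedule, and $\mathbb P$ into a Gaussian sampler on it. The relation $\mathbb Q|_A\ll\mathbb P$ persists, because the same kernel was applied to both laws. By Fact A, $\sum\delta_j^2\le S<\infty$ almost surely on $A$, which contradicts (5). This proves (a), and (a) implies $\mathrm{TV}(\mathbb Q,\mathbb P)\ge1-\mu(\mathcal R)$. □

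**Remark** (Variational gap). Suppose $\inf h_j>0$ and $\mu(\mathcal R)<1$. Then the path KL divergence of every Gaussian sampler tends to infinity as the terminal noise vanishes, since a bounded divergence would imply $\mathbb Q\ll\mathbb P$. Some restriction on the schedule is necessary. For $h_j=\eta/(j+1)$ with $\eta\le1$, Lemma 1(iii) gives $\sum\Delta_j\le C\eta^3$ for every source.

**Remark** (Isotropic covariances). Suppose the covariances must be multiples of $I$, as in [1] and [3, Eq. (8)]. Then the infimum in (4) is the mass of the singular continuous part of $\mu$.

For the lower bound, bridge refinement preserves isotropy. Run Appendix C with nearly optimal isotropic Gaussians. It yields $\Pi_j\in\{0,I\}$, and hence $k\in\{0,d\}$.

For the upper bound, the graph sources with $k\in\{0,d\}$ have isotropic Gaussian transitions. In each coarse step, replacing the matched covariance by $\kappa_jt_jI$ adds at most $\frac14\mathbb E\|\mathrm{Cov}(\pi_j)/(\kappa_jt_j)\|_F^2=O(h^2)$ to $\Delta_j$. The coarse steps therefore still cost $o(1)$ in total.

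## IV. Optimal Scheduling at Finite Resolution

Let $N_\mu(\sigma,\varepsilon)$ be the least $N$ for which some schedule $1=\sigma_0>\dots>\sigma_N=\sigma$ and some Gaussian sampler have $D_{\rm KL}(\mathbb Q\|\mathbb P)\le\varepsilon$. The increments are now unrestricted. Put $L=\log(1/\sigma)$.

We consider two classes of sources.

- A *manifold source* has a smooth positive density on a compact smooth $k$-dimensional submanifold without boundary, where $1\le k<d$.
- A *fractal source* is Ahlfors regular of non-integer dimension $s$. That is, for some $K$, we have $K^{-1}r^s\le\mu(B(x,r))\le Kr^s$ for all $x\in\operatorname{supp}\mu$ and $0<r\le1$. The middle-thirds Cantor measure is an example.

### A. One-Step Bounds

**Lemma 6.** *For a manifold source there are $c\in(0,1)$ and $C$ such that every step satisfies*

$$\sigma_j\le c\ \Longrightarrow\ \Delta_j\le C\Big(\sqrt{\sigma_j}+\frac{\sigma_j^4}{\sigma_{j+1}^2}\Big),\qquad\qquad\sigma_{j+1}\le c\sigma_j^2\ \Longrightarrow\ \Delta_j\ge c.$$

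*Proof.* See Appendix E. □

**Lemma 7.** *For a fractal source there is $c>0$ such that every step satisfies $\Delta_j\ge c\min(1,h_j^3)$.*

*Proof.* See Appendix F. □

### B. Step Complexity

**Theorem 2.** *Let $L\ge2$ and $0<\varepsilon\le1$.*

*(a) For every source, $N_\mu(\sigma,\varepsilon)\le CL^{3/2}/\sqrt\varepsilon$, with $C$ depending only on $d$. The uniform-$\lambda$ rule achieves this bound.*

*(b) If $D_{\rm KL}(\mu\|\gamma)<\infty$ for some Gaussian $\gamma$, possibly degenerate, then $N_\mu(\sigma,\varepsilon)=O_{\mu,\varepsilon}(1)$.*

*(c) For a manifold source and $\varepsilon<\varepsilon_0(\mu)$,*

$$N_\mu(\sigma,\varepsilon)=\log_2L+O_{\mu,\varepsilon}(1).$$

*(d) For a fractal source and $\varepsilon<\varepsilon_0(\mu)$,*

$$N_\mu(\sigma,\varepsilon)=\Theta_\mu\big(L^{3/2}/\sqrt\varepsilon\big).$$

*Proof.* (a) With $N\ge L$ equal increments, Lemma 1(iii) gives a total cost of at most $C_dL^3/N^2$. In particular, any fixed noise level can be reached at cost $\varepsilon/2$ in a bounded number of steps.

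(b) Choose $\tau$ so that the bound in Lemma 1(ii), applied to the pair $(\mu,\gamma)$, is at most $\varepsilon/2$. Reach noise variance $\tau$ as in (a). Then go to $\sigma$ in one step, using the Gaussian transition of $\gamma$.

(c) For $K\ge1$ and $s_0\le\min(c,1/(4K))$, define the *squaring schedule*

$$s_{i+1}=K2^is_i^2,\qquad\text{that is,}\qquad s_i=\frac{(2Ks_0)^{2^i}}{2^{i+1}K}. \tag{9}$$

By Lemma 6, its total cost is at most $C\sum_i(\sqrt{s_i}+K^{-2}4^{-i})\le C(\sqrt{s_0}+K^{-2})$. This is below $\varepsilon/2$ for large $K$ and small $s_0$. Reach $s_0$ as in (a), then follow (9), shortening the last step so that it ends at $\sigma$. Since $s_i\le2^{-2^i}$, this takes at most $\log_2L+O(1)$ steps.

Conversely, if $\varepsilon<c$, Lemma 6 forces $c\sigma_{j+1}>(c\sigma_j)^2$ at every step. Hence $c\sigma\ge c^{2^N}$, which gives $N\ge\log_2L-O(1)$.

(d) If $\varepsilon<c$, Lemma 7 forces $h_j<1$ for all $j$. Since $\sum h_j=L$, Hölder's inequality gives $\varepsilon\ge c\sum h_j^3\ge cL^3/N^2$. The upper bound is (a). □

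**Remark** (Choice of schedule). On a manifold source with $\varepsilon<c$, the first increment is at most $\log(1/c)$. The uniform-$\lambda$ rule therefore needs $\Omega(L)$ steps, exponentially more than (9). On a fractal source, the same rule has the optimal order. So the benefit of lengthening the steps at low noise, as the power-uniform rule of [3] does, depends on the geometry of the source.

## V. Conclusion

For Gaussian steps with log-SNR increments bounded below, the irreducible path error of a diffusion sampler is the unrectifiable mass of the source. At finite resolution and small fixed path KL error, sources at finite divergence from a Gaussian need a bounded number of steps. Manifold sources need $\log_2\log(1/\sigma)+O(1)$ steps, and regular fractal sources need order $\log^{3/2}(1/\sigma)$. State-dependent schedules, and the dependence of the constants on the dimension, remain to be studied.

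## Appendix A: Proof of Lemma 1

(i) Let $\mathbb P'$ use the kernel of $\mathbb P$ at step $j$ if $\sum_{i\le j}H_i^2\le a$, and the true kernel otherwise. Along every path, the squared Hellinger distances between the kernels of $\mathbb P'$ and $\mathbb Q$ sum to at most $a$. Backward induction shows that their Hellinger affinity on each $\mathcal F_n$ is at least $1-a/2$. Hence $\mathrm{TV}(\mathbb Q,\mathbb P')\le\sqrt a$. The laws $\mathbb P'$ and $\mathbb P$ agree on subsets of $\{S\le a\}$. So every event $A$ satisfies $\mathbb Q(A)\le\mathbb Q(S>a)+\mathbb P(A)+\sqrt a$.

(ii) Given $Y_n$, the earlier states have the same law under both sources. The divergence on $\mathcal F_n$ is therefore $D_{\rm KL}(\nu_{t_n}\|\mu_{t_n})$. The chain rule and data processing give the inequality. The limit follows from lower semicontinuity.

(iii) We first show that every random vector $V$, with $Z$ an independent standard Gaussian, satisfies

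$$\inf_GD_{\rm KL}(\mathrm{Law}(V+Z)\|G)\le C\,\mathbb E|V|^6. \tag{10}$$

If $|V|>1/4$ almost surely, take $G=\mathcal N(0,I)$ and use convexity.

Otherwise, let $V_0$ be $V$ conditioned on $|V|\le1/4$, with mean $a$ and covariance $\Sigma$. Take $G=\mathcal N(a,I+\Sigma)$. We have $D_{\rm KL}(\mathcal N(v,I)\|G)\le C(1+|v|^2)$ for all $v$. By convexity, the left side of (10) is at most

$$\Pr\{|V|\le1/4\}\,D_{\rm KL}(\mathrm{Law}(V_0+Z)\|G)+C\,\mathbb E|V|^6.$$

Put $V_1=V_0-a$ and $V_2\sim\mathcal N(0,\Sigma)$. The density of $\mathcal N(0,I+\Sigma)$ is at least $2^{-d/2}$ times the standard Gaussian density. Bounding KL by $\chi^2$ and expanding in Hermite polynomials gives

$$D_{\rm KL}(\mathrm{Law}(V_0+Z)\|G)\le2^{d/2}\sum_{n\ge3}\frac{\|\mathbb EV_1^{\otimes n}-\mathbb EV_2^{\otimes n}\|_F^2}{n!}.$$

Since $|V_1|\le1/2$, we have $\|\mathbb EV_1^{\otimes n}\|_F^2\le\mathbb E|V_1|^6$ for $n\ge3$. Also,

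$$\sum_{n\ge3}\frac{\|\mathbb EV_2^{\otimes n}\|_F^2}{n!}=\det(I-\Sigma^2)^{-1/2}-1-\tfrac12\operatorname{tr}\Sigma^2\le C(\operatorname{tr}\Sigma)^3\le C\,\mathbb E|V_1|^6.$$

As $\mathbb E|V_1|^6\le64\,\mathbb E|V_0|^6$, this proves (10).

Apply (10) conditionally to $V=(X-Y_j)/\sqrt{\kappa_jt_j}$. Its unconditional sixth moment is at most $C\kappa_j^{-3}\le Ch_j^3$. □

## Appendix B: Proof of Lemma 3

Constants depend on $d$ and $M$. Translate so that $a=0$, and let $f$ be the density of $U$. Every one-dimensional marginal of $U$ has density at most $(2\pi)^{-1/2}$. For small $\delta_*$, this forces $\Sigma\succeq cI$. Put

$$s(u)=\sqrt{f(u)/\Gamma(u)},\qquad\beta(u)=\inf_GH(p_u,G)+\min(1,|s(u)-1|).$$

The hypothesis and (3) give $\int\beta^2\,d\Gamma\le C\delta^2$.

*Step 1: one accurate point.* The set $A=\{u:|u|\le1,\ \beta(u)\le C\delta\}$ fills at least half of the unit ball. Fix $u_0\in A$, and put $\Phi(u)=\log f(u)+|u|^2/2$. Bayes' formula gives

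$$\int e^{w\cdot v}p_{u_0}(dv)=e^{\Phi(u_0+w)-\Phi(u_0)}.$$

Since $f\le(2\pi)^{-d/2}$ and $f(u_0)\ge c$, this is bounded for $|w|\le4$.

Choose $G=\mathcal N(b,T)$ with $H(p_{u_0},G)\le C\delta$. It puts most of its mass in a fixed ball, so $b$ and $T$ are bounded. By (3), $T=\mathrm{Cov}(p_{u_0})+O(\delta)$, and for $|u|\le1$,

$$\Phi(u)-\Phi(u_0)=b\cdot(u-u_0)+\tfrac12(u-u_0)^\top T(u-u_0)+O(\delta).$$

On $A$ we also have $\Phi(u)=\text{const}+\frac12u^\top(I-\Sigma^{-1})u+O(\delta)$. A quadratic polynomial that is $O(\delta)$ on half of the unit ball has coefficients $O(\delta)$. Therefore

$$T=I-\Sigma^{-1}+O(\delta),\qquad b=(I-\Sigma^{-1})u_0+O(\delta).$$

It follows that $I-\Sigma^{-1}\succeq I/(2M)$. Writing $\theta(u)=H(p_u,\gamma_u)$, we also obtain $\theta(u_0)\le C\delta$.

*Step 2: propagation.* We claim that

$$\theta(u)\le C_R\big(\theta(u')+\beta(u')+\beta(u)\big)\qquad\text{if }|u-u'|\le R. \tag{11}$$

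Since $\theta\le\sqrt2$, we may assume $\beta(u),\beta(u')<1$. Let $\omega$ be the density of $V$ relative to $\mathcal N(0,\Sigma-I)$. Bayes' formula gives $s(u)^2p_u=\omega\gamma_u$, so

$$\|\sqrt\omega-1\|_{L^2(\gamma_{u'})}\le\theta(u')+\beta(u').$$

Let $B$ be the unit ball about the mean of $\gamma_u$. On $B$ we have $\gamma_u\le C_R\gamma_{u'}$. Consequently,

$$\|\sqrt{p_u}-\sqrt{\gamma_u}\|_{L^2(B)}\le\beta(u)+C_R\big(\theta(u')+\beta(u')\big). \tag{12}$$

Next, every Gaussian density $G$ satisfies

$$H(G,\gamma_u)\le C\|\sqrt G-\sqrt{\gamma_u}\|_{L^2(B)}. \tag{13}$$

To see this, center $B$ at the origin, and note that the covariance of $\gamma_u$ lies in a compact set of positive definite matrices. If the right side tends to zero along a sequence, the quadratic polynomial $\log(G/\gamma_u)$ tends to zero in measure on $B$. Its coefficients then tend to zero. When the coefficients are small, the left side is at most a multiple of their norm, and the right side is at least a multiple of it. When the right side is not small, (13) follows from $H\le\sqrt2$.

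By (13) and the triangle inequality,

$$\theta(u)\le C\inf_GH(p_u,G)+C\|\sqrt{p_u}-\sqrt{\gamma_u}\|_{L^2(B)}.$$

Together with (12), this proves (11).

*Step 3: the tails.* For $|u|>R$, let $n=\Sigma^{-1}u/|\Sigma^{-1}u|$. Every $u'\in B(u-2n,1)$ satisfies $|u-u'|\le3$ and $\Gamma(u)\le Ce^{-R/M}\Gamma(u')$. Square (11) with radius 3, average over these $u'$, and integrate over $u$. For $|u|\le R$, use (11) with $u'=u_0$. The result is

$$\int\theta^2\,d\Gamma\le C_R\delta^2+Ce^{-R/M}\int\theta^2\,d\Gamma,$$

where $C$ does not depend on $R$. Choose $R$ large and absorb the last term, which is finite. Finally, (3) gives $\mathbb E\theta(U)^2\le2\int\theta^2d\Gamma+4\delta^2\le C\delta^2$. □

## Appendix C: Proof of Lemma 4

Choose $G_j=\mathcal N(m_j,t_j(A_j+\kappa_jI))$ as a function of $Y_j$, with $H_j\triangleq H(q_j,G_j)\le\delta_j+2^{-j}$. Here $A_j\succ-\kappa_jI$. The Kalman update of $(m_j,A_j)$ is $(m_j^+,F_j(A_j))$, where

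$$m_j^+=m_j+A_j(A_j+\kappa_jI)^{-1}(W_j-m_j),\qquad F_j(a)=\frac a{\rho_j+(1-\rho_j)a}.$$

Put $e_j'=|m_{j+1}-m_j^+|/\sigma_j+\|A_{j+1}-F_j(A_j)\|$.

*Step 1: consistency of successive steps.* Condition on $Y_j=y$. The Brownian bridge formula gives

$$Y_{j+1}=aY_{j+2}+(1-a)y+bZ,$$

with $a\asymp1$, $b\asymp\sigma_j$, and $Z$ a standard Gaussian independent of $Y_{j+2}$. Apply Lemma 3 to $V=aY_{j+2}/b$ and $U=(Y_{j+1}-(1-a)y)/b$, taking $\Gamma$ to be the corresponding affine image of $G_j$. The required lower bound on conditional covariances follows from (1) at step $j+1$.

Expressed as a law for $W_{j+1}$, the Gaussian $\gamma_U$ is

$$\mathcal N\big(m_j^+,\ t_{j+1}(F_j(A_j)+\kappa_{j+1}I)\big).$$

For $A_j\succeq0$, this holds because both expressions are the exact prediction from the prior $\mathcal N(m_j,t_jA_j)$. The identity between their parameters is rational in $A_j$, so it extends to $A_j\succ-\kappa_jI$.

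When the hypothesis of Lemma 3 holds, the covariance of $\gamma_U$ is bounded above and below. Its Hellinger distance from $G_{j+1}$ is then at least a multiple of $\min(1,e_j')$. Hence, for each $M$, on the event $\{A_j\preceq MI\}$,

$$\mathbb E[\min(1,e_j'^2)|\mathcal F_j]\le C_M\big(H_j^2+\mathbb E[H_{j+1}^2|\mathcal F_j]\big). \tag{14}$$

If the bracket is too large for Lemma 3, then (14) is trivial.

All remaining statements hold almost surely on $\{\sum\delta_j^2<\infty\}$.

*Step 2: boundedness.* Fact B, applied to both sides of (14), shows that

$$\sum_j\min(1,e_j'^2)\,\mathbf 1\{A_j\preceq MI\}<\infty\quad\text{for every integer }M.$$

Since $\mathbb E\operatorname{tr}\mathrm{Cov}(\pi_j)\le dt_j$, Fatou's lemma gives $\liminf\operatorname{tr}\mathrm{Cov}(q_j)/t_j<\infty$. Because $H_j\to0$, it follows that $\liminf\|A_j\|<\infty$.

Choose $M$ larger than this limit and than $2+\sup_j\kappa_j$. We have $F_j<1+\kappa_j$. So at all sufficiently late times, $A_j\preceq MI$ implies $e_j'<1$ and hence $A_{j+1}\preceq MI$. Thus $A_j\preceq MI$ eventually, and $(e_j')\in\ell^2$.

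*Step 3: the eigenvalues.* Fix an index $i$, and let $a_j$ be the $i$th largest eigenvalue of $A_j$. The map $F_j$ is increasing, so Weyl's inequality gives $|a_{j+1}-F_j(a_j)|\le e_j'$. One-dimensional marginals of $q_j$ have density at most $(2\pi\kappa_jt_j)^{-1/2}$. Together with $H_j\to0$, this gives $\liminf a_j\ge0$.

Suppose $\limsup a_j>\eta$ for some $\eta\in(0,1)$. Since $F_j(\eta)-\eta$ is bounded below by a positive constant, eventually $a_j\ge\eta$. In that range,

$$|F_j(a)-1|=\frac{\rho_j|a-1|}{\rho_j+(1-\rho_j)a}\le\vartheta|a-1|$$

for a fixed $\vartheta<1$. Hence $(a_j-1)\in\ell^2$.

Otherwise $a_j\to0$. The identity $a_j=F_j(a_j)(\rho_j+(1-\rho_j)a_j)$ then gives $|a_j|\le\vartheta(|a_{j+1}|+e_j')$ eventually, for a fixed $\vartheta<1$. Iterating forward gives $(a_j)\in\ell^2$.

*Step 4: rounding.* Let $\Pi_j$ be the spectral projection of $A_j$ for $(1/2,\infty)$. Step 3 shows that $\|A_j-\Pi_j\|\in\ell^2$. Since $F_j(\Pi_j)=\Pi_j$, both $\epsilon_j$ and $\|\Pi_{j+1}-\Pi_j\|$ lie in $\ell^2$. So does the norm of

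$$K_j=A_j(A_j+\kappa_jI)^{-1}-(1-\rho_j)\Pi_j.$$

By (3),

$$\mathbb E\big[\min(1,|K_j(W_j-m_j)|^2/t_j)\,\big|\,\mathcal F_j\big]\le C\|K_j\|^2+2\epsilon_j^2.$$

Fact B gives $|K_j(W_j-m_j)|/\sigma_j\in\ell^2$. Together with $(e_j')\in\ell^2$, this proves $(e_j)\in\ell^2$. □

## Appendix D: Proof of Lemma 5

All posteriors and expectations refer to $\nu$. Put $r=e^{-\underline h}<1$.

*Step 1: moment bounds.* Wherever $\epsilon_j>1/2$, replace $m_j$ by the posterior mean. The probabilities of these events are summable, so (8) persists. Put $R_j^2=1+\operatorname{tr}\mathrm{Cov}(\pi_j)/t_j$.

If $\epsilon_j\le1/2$, balls that carry mass $4/5$ under $q_j$ and under $g_j$ must intersect. Chebyshev's inequality then places $m_j$ within $C\sigma_jR_j$ of the posterior mean. Thus, in all cases,

$$\mathbb E[|X-m_j|^2\,|\,\mathcal F_j]\le Ct_jR_j^2,\qquad\mathbb E[R_{j+1}^2|\mathcal F_j]\le C,\qquad\mathbb E[e_j^2|\mathcal F_j]\le CR_j^2. \tag{15}$$

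The second bound follows by using $W_j$ as an estimator of $X$. The third follows from the first two and (7).

*Step 2: approximation of the posterior.* Put

$$\tilde\pi_j=\mathcal N(m_j,t_j\Pi_j),\qquad\tilde\pi_j^w=\mathcal N\big(m_j+(1-\rho_j)\Pi_j(w-m_j),\,t_{j+1}\Pi_j\big).$$

We have $\tilde\pi_j=\int\tilde\pi_j^w\,g_j(dw)$ and $\pi_j=\mathbb E[\pi_{j+1}|\mathcal F_j]$. Therefore

$$\pi_j-\tilde\pi_j=\mathbb E[\pi_{j+1}-\tilde\pi_{j+1}|\mathcal F_j]+\mathbb E[\tilde\pi_{j+1}-\tilde\pi_j^{W_j}|\mathcal F_j]+\int\tilde\pi_j^w\,(q_j-g_j)(dw). \tag{16}$$

Let $w_j$ be the supremum of $|\int f\,d(\pi_j-\tilde\pi_j)|$ over $(1/\sigma_j)$-Lipschitz functions $f$. Let $b_j$ be the same supremum with the added condition $|f|\le1$. Put $\eta_j^2=\epsilon_j^2+\mathbb E[\min(1,e_j^2)|\mathcal F_j]$.

For such $f$, the difference $\tilde\pi_{j+1}-\tilde\pi_j^{W_j}$ contributes at most $Ce_j$. Since $e_j\le\min(1,e_j)(1+e_j)$, the Cauchy-Schwarz inequality and (15) give $\mathbb E[e_j|\mathcal F_j]\le C\eta_jR_j$. By (3), the last term of (16) contributes at most

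$$\sigma_j^{-1}\int|w-m_j|\,|q_j-g_j|(dw)\le C\epsilon_jR_j.$$

When $|f|\le1$, each of these two terms contributes at most $C\eta_j$. Hence

$$w_j\le r\,\mathbb E[w_{j+1}|\mathcal F_j]+C\eta_jR_j,\qquad b_j\le r\,\mathbb E[w_{j+1}|\mathcal F_j]+C\eta_j.$$

We have $w_i\le CR_i$, and $\mathbb E[R_i^2|\mathcal F_j]\le C$ for $i>j$. Iterating gives

$$b_j\le C\sum_{i\ge j}r^{i-j}\,\mathbb E[\eta_i^2|\mathcal F_j]^{1/2}.$$

Consequently $\sum_j\mathbb Eb_j^2\le C\sum_i\mathbb E\eta_i^2<\infty$.

*Step 3: a path with bounded noise.* Let $\tilde Y_j=X+\sigma_jU_j$, where the $U_j$ are independent of each other and of $X$, and uniform on the unit ball. Since $\rho_j\le r^2$, the law of $(X,\tilde Y_j,\tilde Y_{j+1})$ is at most $C$ times that of $(X,Y_j,Y_{j+1})$. The bounds on $\mathbb Eb_j^2$, on the terms of (8), and on $\mathbb E|m_j-X|^2/t_j$ therefore transfer to this path.

So, for $\nu$-almost every $x$, there is a sequence $y_j\in B(x,\sigma_j)$ along which

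$$\sum_j(b_j^2+e_j^2)<\infty,\qquad\operatorname{rank}\Pi_j=k\text{ eventually},\qquad\liminf_j\frac{|m_j-x|}{\sigma_j}<\infty. \tag{17}$$

Fix $x$ and this sequence. The rest of the proof is deterministic, and constants may depend on both.

*Step 4: centering.* Put

$$n_j=\frac{|(I-\Pi_j)(m_j-x)|}{\sigma_j},\qquad u_j=\frac{|\Pi_j(m_j-y_j)|}{\sigma_j},\qquad v_j=1+n_j+u_j.$$

Equations (1) and (7) give

$$\begin{aligned}(I-\Pi_j)(m_{j+1}-x)&=(I-\Pi_j)(m_j-x)+O(\sigma_je_j),\\ \Pi_j(m_{j+1}-y_{j+1})&=\rho_j\Pi_j(m_j-y_j)+O(\sigma_je_j).\end{aligned}$$

For large $j$, these imply $|m_{j+1}-x|\le C\sigma_jv_j$. Replacing $\Pi_j$ by $\Pi_{j+1}$ on the left, we obtain

$$n_{j+1}\ge n_j/r-Ce_jv_j,\qquad u_{j+1}\le ru_j+Ce_jv_j. \tag{18}$$

Suppose $n_j\ge1+u_j$ at a sufficiently late time. Then $v_j\le2n_j$. Since $e_j\to0$, (18) shows that the inequality $n_j\ge1+u_j$ persists and that $n_j$ grows geometrically. This contradicts (17).

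So eventually $v_j\le2(1+u_j)$. The second inequality in (18) now gives $(u_j)\in\ell^2$, and hence $v_j$ is bounded. The first gives $n_j\le rn_{j+1}+Ce_j$, so $n_j\to0$.

*Step 5: the geometric criterion.* Let $\Lambda_j=m_j+\operatorname{range}\Pi_j$. Then $\operatorname{dist}(x,\Lambda_j)=\sigma_jn_j=o(\sigma_j)$. Multiply $\pi_j$ and $\tilde\pi_j$ by $e^{|z-y_j|^2/(2t_j)}$. The first becomes $c_j\nu$ for a constant $c_j>0$. The second becomes

$$(2\pi t_j)^{-k/2}\exp\Big(\frac{|m_j-y_j|^2}{2t_j}+\frac{(z-m_j)\cdot\Pi_j(m_j-y_j)}{t_j}\Big)\,\mathcal H^k|_{\Lambda_j}(dz).$$

On $B(x,3\sigma_j)$, this density is $a_j\sigma_j^{-k}(1+O(u_j))$ with $a_j\asymp1$. On the same ball, the multiplier is bounded and $(C/\sigma_j)$-Lipschitz. So every $(1/\sigma_j)$-Lipschitz function $f$ supported there satisfies

$$\Big|c_j\int f\,d\nu-a_j\sigma_j^{-k}\int_{\Lambda_j}f\,d\mathcal H^k\Big|\le C(b_j+u_j). \tag{19}$$

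For large $j$, testing (19) on tent functions gives $c_j\nu(B(x,\sigma_{j+1}/2))\ge c$ and $c_j\nu(B(x,2\sigma_j))\le C$. This proves the doubling condition of Fact C. With (19), it also gives $\alpha(x,s)\le C(b_j+u_j)$ for $s\in[\sigma_{j+1},\sigma_j]$. Since $\alpha\le1$ always, we conclude that $\int_0^1\alpha(x,s)^2\,ds/s<\infty$. For $k\ge1$, Fact C finishes the proof.

For $k=0$, (19) gives

$$\nu\big(B(x,2s)\setminus B(x,s/2)\big)<\nu(B(x,s/2))$$

for all small $s$. Two points at distance $s$ cannot both satisfy this inequality. Hence the points that satisfy it for all $s\le1/n$ are $1/n$-separated. Taking the union over $n$, we see that $\nu$ is carried by a countable set. □

## Appendix E: Proof of Lemma 6

Let $\mathcal M$ be the manifold. Write $\sigma=\sigma_j$, $\sigma'=\sigma_{j+1}$, and $v=\kappa_j\sigma^2=\sigma'^2/(1-\rho_j)\ge\sigma'^2$.

*Upper bound.* The event $\operatorname{dist}(Y_j,\mathcal M)>\sqrt\sigma$ has probability at most $Ce^{-c/\sigma}$. On it, use $\mathcal N(x_0,vI)$ for a fixed $x_0\in\mathcal M$. By convexity, this costs at most $C/v$.

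Otherwise, place the origin at the point of $\mathcal M$ nearest to $Y_j$, and use tangent and normal coordinates. Then $Y_j=(0,n)$ with $|n|\le\sqrt\sigma$. In a chart of fixed size, $\mathcal M$ is a graph $(g,\psi(g))$ with $|\psi(g)|\le C|g|^2$. For small $\sigma$, the posterior mass outside the chart is at most $e^{-c/\sigma^2}$.

Within the chart, $\zeta=g/\sigma$ has posterior density proportional to the standard Gaussian density times $\omega$, where

$$\log\omega(\zeta)=O(\sigma|\zeta|)+\frac{n\cdot\psi(\sigma\zeta)}{\sigma^2}-\frac{|\psi(\sigma\zeta)|^2}{2\sigma^2}.$$

This lies between $-C\sqrt\sigma(1+|\zeta|^4)$ and $C\sqrt\sigma(1+|\zeta|^2)$. It follows that the normalizing constant is $1+O(\sqrt\sigma)$ and that $\mathbb E|\zeta|^4\le C$. The law of $\zeta$ therefore has divergence $O(\sqrt\sigma)$ from $\mathcal N(0,I_k)$.

Take $G=\mathcal N(0,\sigma^2\Pi+vI)$, where $\Pi$ is the tangent projection. Revealing $\zeta$ bounds the cost of the chart component by

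$$C\sqrt\sigma+\frac{\mathbb E|\psi(\sigma\zeta)|^2}{2v}\le C\Big(\sqrt\sigma+\frac{\sigma^4}v\Big).$$

Each point outside the chart costs at most $C/v$. By convexity, both exponentially small contributions are absorbed in $C\sigma^4/\sigma'^2$.

*Lower bound.* If the claim fails, there is a sequence of steps with $\sigma'/\sigma^2\to0$ and $\mathbb E\delta^2\to0$. Then $v/\sigma^4\to0$. Pass to a subsequence along which $\sigma$ converges and $\delta(x+\sigma z)\to0$ for $\mu\otimes\mathcal N(0,I)$-almost every $(x,z)$.

Because $\mathcal M$ is compact and has no boundary, its second fundamental form $\mathrm{II}$ is nonzero on a nonempty open set. Fix such a pair $(x,z)$ with $\mathrm{II}_x\ne0$.

If $\sigma$ has a positive limit, the laws $q$ converge weakly to a posterior whose support is $\mathcal M$. If $\sigma\to0$, center at $x$, divide tangent coordinates by $\sigma$, and divide normal coordinates by $\sigma^2$. By dominated convergence in the chart, the transformed laws $q$ converge weakly to the law of

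$$\big(\zeta,\ \tfrac12\mathrm{II}_x(\zeta,\zeta)\big),\qquad\zeta\sim\mathcal N(z_{\rm tan},I_k).$$

In either case, $\delta\to0$ makes the limit a weak limit of Gaussian laws. It must then be Gaussian, possibly degenerate. But its support is not an affine subspace, which is a contradiction. □

## Appendix F: Proof of Lemma 7

If the claim fails, there are steps with initial noise $\sigma_n\le1$ and increment $h_n$, and points $x_n\in\operatorname{supp}\mu$, such that

$$\frac{\mathbb E\,\delta_n(x_n+\sigma_nZ)^2}{\min(1,h_n^3)}\to0,\qquad Z\sim\mathcal N(0,I).$$

Since $1-\rho_n\asymp\min(1,h_n)$, a subsequence satisfies $\delta_n(x_n+\sigma_nz)=o((1-\rho_n)^{3/2})$ for almost every $z$.

Put $\mu_n=\sigma_n^{-s}\mu(x_n+\sigma_n\,\cdot)$. These measures satisfy $\mu_n(B(w,r))\le Cr^s$ for all $w$ and $r$. They satisfy the matching lower bound for $w\in\operatorname{supp}\mu_n$ and $r\le1$, and their supports contain the origin. A further subsequence converges vaguely to a nonzero measure $\mu_\infty$ with the same bounds, up to constants. For each $z$, the rescaled posteriors

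$$\pi_{n,z}(dw)\propto e^{-|w-z|^2/2}\mu_n(dw)$$

converge to $\pi_{\infty,z}$ together with all their moments.

Let $V\sim\pi_{n,z}$, and put $U=\sqrt{1-\rho_n}\,V+\sqrt{\rho_n}\,Z$ with $Z$ independent of $V$. By (1), the law of $U$ is an affine image of the transition. Its sixth moment is bounded in $n$, so Gaussians close to it have bounded parameters. By (3), its third cumulant tensor is $O_z(\delta_n(x_n+\sigma_nz))$. That tensor equals $(1-\rho_n)^{3/2}$ times the third cumulant of $\pi_{n,z}$.

Hence the third cumulant of $\pi_{\infty,z}$ vanishes for almost every $z$. This cumulant is the third derivative of the smooth function

$$z\mapsto\log\int e^{z\cdot w-|w|^2/2}\,\mu_\infty(dw),$$

which must therefore be quadratic. So $e^{-|w|^2/2}\mu_\infty(dw)$ is a multiple of a Gaussian law, possibly degenerate. Its small balls have mass comparable to $r^k$ for an integer $k$. This contradicts the assumption that $s$ is not an integer. □
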